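\documentclass[reqno]{amsart}
\usepackage[hidelinks]{hyperref}
\usepackage{amssymb,amsthm,mathtools,bm}
\numberwithin{equation}{section}

\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\B{\mathbb{B}}
\newcommand{\growth}{\mathrm{growth}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Growth of Reordered and Rescaled Random Matrices]{On the Growth Factor of Reordered and Rescaled Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Urschel recently proved that an $n\times n$ Gaussian matrix has growth factor $n^{\frac12+o(1)}$ under partial pivoting with high probability. The growth factor, however, depends on how a linear system is written down. We ask how large it can be made by renumbering the unknowns of a typical system, and prove that, in exact arithmetic, the answer is $\exp(\Theta(\sqrt n))$. With high probability, some column permutation of a Gaussian matrix has growth at least $e^{c\sqrt n}$ under partial pivoting, and none has growth above $4^{(1+o(1))\sqrt n}$. For any fixed $\tau>1$, the largest growth obtainable by multiplying some of the rows by $\tau$ is also $\exp(\Theta(\sqrt n))$ with high probability, and so is the growth of the worst pivot sequence that threshold pivoting with tolerance $\tau$ allows. The lower bounds are not constructive.
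\end{abstract}

\maketitle

\section{Introduction}
Gaussian elimination solves a linear system $A\bm x=\bm b$ by writing $A=LU$, with $L$ unit lower triangular and $U$ upper triangular. Since the work of Wilkinson \cite{wilkinson}, its rounding errors have been bounded in terms of the size of these factors. Following \cite{urschel}, we measure this size by the growth factor
\[\growth(A)=\max\left\{\|L\|_{\max},\frac{\|U\|_{\max}}{\|A\|_{\max}}\right\},\]
where $\|M\|_{\max}=\max_{i,j}|M_{ij}|$. All factorizations in this paper are in exact arithmetic. For a well-conditioned matrix, large growth is the same thing as a large $L^{-1}$. Indeed, $U=L^{-1}A$ gives
\begin{equation}\label{eq:Linv}
\frac{\|L^{-1}\|_{\max}}{n\,\kappa(A)}\le\frac{\|U\|_{\max}}{\|A\|_{\max}}\le n\|L^{-1}\|_{\max},\qquad\text{where}\quad\kappa(A)=\|A\|_2\|A^{-1}\|_2.
\end{equation}

\subsection{Partial Pivoting}
Partial pivoting takes as each pivot an entry of largest magnitude in the current column, which makes $\|L\|_{\max}=1$. We write $\Pi(A)$ for $A$ with its rows in the resulting order. Although $\growth(\Pi(A))$ can equal $2^{n-1}$ \cite{wilkinson}, large growth is almost never observed, and Trefethen and Schreiber \cite{ts} proposed to explain this through random matrices. Call a matrix or vector Gaussian if its entries are independent $N(0,1)$ variables. Huang and Tikhomirov \cite{ht} showed that a Gaussian $G\in\R^{n\times n}$ has polynomial growth with high probability. Urschel \cite{urschel} then settled a conjecture of Trefethen by proving that, for each $p>0$ and all large $n$,
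\begin{equation}\label{eq:urschel}
\P\left[\growth(\Pi(G))>\sqrt n\,e^{C_p\sqrt{\log n}}\right]<n^{-p}.
\end{equation}
Trefethen \cite{trefethen} had treated the corner entry of $U$. In the other direction, Spielman and Yu \cite{sy} proved that, for a wide range of $x$, growth $x\sqrt n$ has probability at least $\exp(-O(\log^2x\,\log n))$.

\subsection{Reordering and Rescaling}
These results concern one way of writing down a random system. The unknowns may be numbered in any order, and each equation may be multiplied by a constant. Neither change affects the problem being solved, but both affect the pivots. It is natural to wonder whether \eqref{eq:urschel} reflects a property of the typical system, or only of its typical presentation.

\begin{question}\label{q}
Let $G\in\R^{n\times n}$ be Gaussian. How large, typically, is $\max_P\growth(\Pi(GP))$, where $P$ ranges over the permutation matrices?
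\end{question}

We have not found this question in the literature, and the known estimates do not answer it. The bound \eqref{eq:urschel} does not survive a union bound over $n!$ orderings. The bound of \cite{sy} makes the expected number of bad orderings large, but it allows all of them to belong to rare matrices.

Several neighboring questions have been studied. Shah and Urschel \cite{su} considered the best ordering, and showed that every non-singular matrix has a row permutation with polynomial growth. Rademacher and Shu \cite{rs} showed that the worst square submatrix of a Gaussian matrix with proportionally more columns than rows is exponentially ill-conditioned with constant probability. Such a submatrix need not be one that partial pivoting would select. Finally, it is classical that row scaling can force any order of non-zero pivots \cite{fm}, but this uses scale factors of unbounded ratio.

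\subsection{Our Contributions}
We begin with an upper bound that holds simultaneously for all row and column orderings with bounded multipliers.

\begin{theorem}\label{thm:upper}
Let $\tau\ge1$, let $n$ be sufficiently large in terms of $\tau$, and let $G\in\R^{n\times n}$ be Gaussian. With probability at least $1-e^{-\sqrt n}$, all permutation matrices $P_1,P_2$ for which $P_1GP_2=LU$ has $\|L\|_{\max}\le\tau$ satisfy
\[\growth(P_1GP_2)\le(1+\tau)\,n^3\,4^{\sqrt{n\log_2(1+\tau)}}.\]
\end{theorem}

The proof is a short extension of an argument in \cite{trefethen}. It ignores the tendency of partial pivoting to select well-conditioned submatrices, and so one might expect it to be wasteful. Our main result shows that it is sharp, up to the constant in the exponent.

\begin{theorem}\label{thm:columns}
There are constants $c>0$ and $n_0$ such that
\[\P\left[e^{c\sqrt n}\le\max_P\,\growth(\Pi(GP))\le2n^3\,4^{\sqrt n}\right]\ge1-e^{-c\sqrt n}\qquad\text{for all}\quad n\ge n_0,\]
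where $G\in\R^{n\times n}$ is Gaussian and $P$ ranges over the permutation matrices.
\end{theorem}

This answers Question \ref{q}. Matrices with superpolynomial growth are very rare, and yet nearly every matrix is a column permutation of one. The same phenomenon occurs when the unknowns keep their order and the equations are mildly rescaled.

\begin{theorem}\label{thm:rows}
For every $\tau>1$, there are positive constants $c_\tau,C_\tau,n_\tau$ such that
\[\P\left[e^{c_\tau\sqrt n}\le\max_D\,\growth(\Pi(DG))\le e^{C_\tau\sqrt n}\right]\ge1-e^{-c_\tau\sqrt n}\qquad\text{for all}\quad n\ge n_\tau,\]
where $G\in\R^{n\times n}$ is Gaussian and $D$ ranges over the diagonal matrices with diagonal entries in $\{1,\tau\}$.
\end{theorem}

For instance, it is enough to multiply a suitable set of equations by $1.01$. Theorem \ref{thm:rows} also bears on threshold pivoting, which may accept any pivot within a factor $\tau$ of the largest entry in its column, and on matrices preconditioned by a Haar orthogonal matrix.

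\begin{corollary}\label{cor}
For every $\tau>1$, there are positive constants $c_\tau,C_\tau,n_\tau$ such that, for $n\ge n_\tau$, each of the following holds with probability at least $1-e^{-c_\tau\sqrt n}$.
\begin{itemize}
\item[(i)] For Gaussian $G\in\R^{n\times n}$, the largest value of $\growth(PG)$ over row permutations $P$ with $\|L\|_{\max}\le\tau$ lies between $e^{c_\tau\sqrt n}$ and $e^{C_\tau\sqrt n}$.
\item[(ii)] For fixed $A\in\mathrm{GL}_n(\R)$ and $Q\sim\mathrm{Haar}(\mathrm O(n))$, some $D$ as in Theorem \ref{thm:rows} has $\growth(\Pi(DQA))\ge e^{c_\tau\sqrt n}/\kappa(A)$.
\end{itemize}
\end{corollary}

At $\tau=1$, the quantity in (i) is $n^{\frac12+o(1)}$ by \cite{urschel}. Thus \eqref{eq:urschel} cannot be extended to arbitrary choices of nearly maximal pivots, however small the fixed tolerance.

These statements are asymptotic, and the constants in our lower bounds are very small. We do not know whether the base $4$ in Theorem \ref{thm:columns} is optimal, or whether a bad ordering can be found in polynomial time.

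\subsection{Remainder of Paper}
Section \ref{sec:upper} contains the proof of Theorem \ref{thm:upper}. Section \ref{sec:tools} collects facts about Gaussian measure and proves our main tool, Proposition \ref{prop:hit}, which shows that one Gaussian vector is likely to hit many members of a large family of small convex targets. Section \ref{sec:columns} proves Theorem \ref{thm:columns}. Its lemmas allow a row scaling, so that Theorem \ref{thm:rows} and Corollary \ref{cor} need only one further estimate, given in Section \ref{sec:rows}.

\section{Growth of Gaussian Matrices with Bounded Multipliers}\label{sec:upper}

Trefethen \cite[Theorem 1]{trefethen} observed that if the last row of $L^{-1}$ is large, then a uniformly random direction has many tiny coordinates. We apply his observation to every submatrix at once.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\mu=1+\tau$ and $r=\lceil2\sqrt{n/\log_2\mu}\rceil$, so that $\mu^{r^2/2}\ge4^n$. For $S,J\subset[n]=\{1,\ldots,n\}$ with $|S|=|J|+1$, the left null space of $G_{S,J}$ is almost surely a line, distributed as the span of a Gaussian vector $\bm g\in\R^S$. Call $(S,J)$ bad if a vector $\bm v$ spanning this line has distinct indices $i_1,\ldots,i_r$ with
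\[|v_{i_j}|\le n^{-2}\mu^{-j}\|\bm v\|_\infty\qquad\text{for}\quad j\in[r].\]
We have $\P[\|\bm g\|_\infty>2\sqrt n]\le2ne^{-2n}$ and $\P[|g_i|\le x]\le x$. A given pair is therefore bad with probability at most
\[2ne^{-2n}+n^r\prod_{j=1}^r2n^{-\frac32}\mu^{-j}\le2ne^{-2n}+(2/\sqrt n)^r4^{-n}.\]
There are at most $4^n$ pairs, so, for large $n$, no pair is bad with probability at least $1-e^{-\sqrt n}$.

Now let $P_1GP_2=LU$ with $\|L\|_{\max}\le\tau$, and let $\bm v^T$ be row $t+1$ of $L^{-1}$. It is supported on $[t+1]$ and annihilates the first $t$ columns of $P_1GP_2$. From $v_{t+1}=1$ and $v_i=-\sum_{l>i}v_lL_{li}$ for $i\le t$, we get $\sum_{i\ge t+1-j}|v_i|\le\mu^j$ for $0\le j\le t$. If $\|\bm v\|_\infty>n^2\mu^r$, then $t>r$, and the entries $v_{t+2-r},\ldots,v_{t+1}$ exhibit a bad pair. Hence $\|L^{-1}\|_{\max}\le n^2\mu^r$, and \eqref{eq:Linv} gives the result.
\end{proof}

Only $n^{2m}$ pairs are relevant to the last $m$ rows of $L^{-1}$. For $\tau=1$, the same count bounds these rows by $2n^24^{\sqrt{m\log_2n}}$, for all orderings, with high probability. The construction in \cite{sy} creates growth in the final steps of elimination. To prove Theorem \ref{thm:columns}, we must create it while most of the rows still compete to be the pivot.

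\section{Convex Sets and Gaussian Vectors}\label{sec:tools}

Let $\gamma$ denote standard Gaussian measure, $\bm g$ a Gaussian vector, and $\B$ the Euclidean unit ball, in the dimension given by context. Convex sets are taken to be closed, and a set $B$ is symmetric if $B=-B$. Singular values are listed in decreasing order. We use the following known results.

\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\P[f(\bm g)\ge\E f(\bm g)+u]\le e^{-u^2/2}$ for $u\ge0$. If $X\in\R^{m\times N}$ is Gaussian and $m\le N$, then each of the events $\sigma_1(X)>\sqrt N+\sqrt m+u$ and $\sigma_m(X)<\sqrt N-\sqrt m-u$ has probability at most $e^{-u^2/2}$ \cite{ds}.
\item[(G2)] If $T\in\R^{t\times t}$ is Gaussian, then $\P[\|T^{-1}\|_2\ge x]\le2.35\sqrt t/x$ \cite[Theorem 3.3]{sst}. For $1\le d\le t/2$, we have $\P[\sigma_{t-d+1}(T)>Cd/\sqrt t]\le Ce^{-cd^2}$, with absolute constants $C,c>0$ \cite[Theorem 1.2]{szarek}.
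\item[(G3)] Symmetric convex sets $B,B'$ satisfy $\gamma(B\cap B')\ge\gamma(B)\gamma(B')$ \cite{royen}.
\item[(G4)] If $B$ is symmetric and convex, $\gamma(B)\ge1-u\ge\frac12$, and $\tau>1$, then $1-\gamma(\tau B)\le(2u)^{(\tau+1)/2}$ \cite[Lemma 3.1]{borell}.
\item[(G5)] A binomial or hypergeometric variable with $m$ draws exceeds its mean by at least $u$ with probability at most $e^{-2u^2/m}$. The same bound holds below the mean \cite{hoeffding}.
\end{itemize}
We also use two inequalities that follow by comparing densities. If $B$ is symmetric and $0\prec\Sigma\preceq I$, then
\begin{equation}\label{eq:density}
\gamma(\bm x+B)\ge e^{-\|\bm x\|_2^2/2}\gamma(B)\qquad\text{and}\qquad\gamma(B)\ge\sqrt{\det\Sigma}\;\P[\Sigma^{1/2}\bm g\in B].
\end{equation}
The next two lemmas are standard.

\begin{lemma}\label{lm:moments}
Let $p\ge1$ and $\nu>2p$ be integers, and let $0\preceq A\preceq I$. Then
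\[\|\bm g^TA\bm g\|_{L^p}\le\tr A+2p\qquad\text{and}\qquad\|1/\chi_\nu^2\|_{L^p}\le1/(\nu-2p).\]
\end{lemma}

\begin{proof}
For $Z=\bm g^TA\bm g$, Gaussian integration by parts and $A^2\preceq A$ give $\E Z^p\le(\tr A+2p-2)\,\E Z^{p-1}$. The second bound follows from $\E(\chi_\nu^2)^{-p}=\prod_{i=1}^p(\nu-2i)^{-1}$.
\end{proof}

\begin{lemma}\label{lm:sparse}
There is an absolute constant $c_0>0$ with the following property. Let $X\in\R^{n\times N}$ be Gaussian, and let $q\in[n]$ satisfy $q\log(en/q)\le c_0N$. With probability at least $1-2e^{-c_0N}$, every $\bm z\in\R^n$ with at most $q$ non-zero entries satisfies $|\bm z^TX\bm e_j|\ge\frac14\|\bm z\|_2$ for at least $N/2$ indices $j$.
\end{lemma}

\begin{proof}
Fix a support of size $q$ and a $\frac1{150}$-net of its unit sphere, with at most $301^q$ points. Since $\P[|g_1|\ge0.3]>\frac34$, (G5) shows that a given net point has $|\bm z^TX\bm e_j|\ge0.3$ for at least $2N/3$ indices, except with probability $e^{-N/72}$. By (G1), the rows of $X$ in the support form a matrix of norm at most $3\sqrt N$, except with probability $e^{-N/2}$. In that case, moving $\bm z$ by at most $\frac1{150}$ changes at most $3600N/150^2\le N/6$ of the inner products by more than $0.05$. A union bound over supports and net points finishes the proof.
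\end{proof}

The following lemma divides the cost $\log(1/\gamma(B))$ of entering a convex set among its dilates. Its first step is a special case of an inequality of Harg\'e \cite{harge}.

\begin{lemma}\label{lm:dilates}
If $B\subset\R^n$ is symmetric and convex with $\gamma(B)>0$, then
\[\int_0^\infty\E\dist(\bm g,e^uB)^2\,du\le\log\frac1{\gamma(B)}.\]
\end{lemma}

\begin{proof}
The function $f(\bm x)=\|\bm x\|_2^2-\dist(\bm x,e^uB)^2=\sup_{\bm y\in e^uB}(2\bm x^T\bm y-\|\bm y\|_2^2)$ is even, convex, and non-negative. Applying (G3) to its sublevel sets gives $\E[f(\bm g)\mid\bm g\in e^uB]\le\E f(\bm g)$. That is,
\[\E\dist(\bm g,e^uB)^2\le n-\E\big[\|\bm g\|_2^2\,\big|\,\bm g\in e^uB\big]=\frac d{du}\log\gamma(e^uB),\]
where the equality comes from differentiating $\gamma(e^uB)=(2\pi)^{-n/2}\int_B\exp(nu-\frac12e^{2u}\|\bm x\|_2^2)\,d\bm x$. Now integrate in $u$.
\end{proof}

We call a finite family $(W_a)_{a\in\mathcal A}$ of symmetric convex subsets of $\R^n$ \emph{$(\rho,K)$-spread} if each unit vector $\bm z$ satisfies $\dist(\bm z,W_a)\le\rho$ for all but at most $K$ indices $a$. This property passes to subfamilies. In our application, $W_a$ is a set of errors that do no harm to candidate $a$.

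\begin{proposition}\label{prop:hit}
For every $\rho\in(0,1)$, there is a constant $C_\rho\ge1$ with the following property. Let $k\ge\log(en)$ and $K\ge1$, and let $(W_a)_{a\in\mathcal A}$ be $(\rho,K)$-spread, with $|\mathcal A|\ge Ke^{C_\rho k}$. For each $a$, let $B_a\subset\R^n$ be symmetric and convex with $\gamma(B_a)\ge e^{-k}$, and let $\|\bm b_a\|_2^2\le k$. Then, with probability at least $1-2e^{-k}$,
\[\bm g\in\bm b_a+C_\rho B_a+C_\rho\sqrt k\,W_a\]
for at least $e^{-C_\rho k}|\mathcal A|$ indices $a$.
\end{proposition}

The proof reveals $\bm g$ in pieces of geometrically decreasing size. At each scale, it uses the fact that a Gaussian vector lies close to any set whose measure is not too small, as Rothvoss does in discrepancy theory \cite{rothvoss}.

\begin{proof}
In this proof, $C$ denotes constants depending only on $\rho$. Let $\theta=\sqrt\rho$, $m=\lceil3k/\log(1/\theta)\rceil$, and $\epsilon_\ell=\theta^{\ell-1}\sqrt{1-\theta^2}$. We may write
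\[\bm g=\sum_{\ell=1}^m\epsilon_\ell\bm g_\ell+\theta^m\bm g_0,\]
with $\bm g_0,\ldots,\bm g_m$ independent and Gaussian. Let $\kappa_\ell(a)=\lceil2\,\E\dist(\bm g,\theta^{-\ell/2}B_a)^2\rceil$. The integrand in Lemma \ref{lm:dilates} is non-increasing, and so $\sum_{\ell=1}^m\kappa_\ell(a)\le Ck$. There are at most $e^{Ck}$ such sequences of non-negative integers. Hence one sequence $(\kappa_\ell)$ is shared by a subfamily $\mathcal A_1$ with $|\mathcal A_1|\ge e^{-Ck}|\mathcal A|$. For $a\in\mathcal A_1$, Markov's inequality shows that the symmetric set
\[B_{a,\ell}=\theta^{-\ell/2}B_a+\sqrt{\kappa_\ell}\,\B\]
has measure at least $\frac12$.

We construct nested families $\mathcal A_\ell$, numbers $\beta_\ell$, and vectors $\bm x_{a,\ell}$ of norm at most $\beta_\ell$ for $a\in\mathcal A_\ell$, all determined by $\bm g_1,\ldots,\bm g_{\ell-1}$. Begin with $\bm x_{a,1}=\bm b_a/\epsilon_1$ and $\beta_1=\sqrt k/\epsilon_1$.

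At stage $\ell$, let $p_\ell=\frac14e^{-\beta_\ell^2/2}$. By \eqref{eq:density}, each set $\bm x_{a,\ell}+B_{a,\ell}$ has measure at least $2p_\ell$. By averaging, the closed set $\Omega$ of points that lie in at least $p_\ell|\mathcal A_\ell|$ of these sets has $\gamma(\Omega)\ge p_\ell$. Applying (G1) to $-\dist(\cdot,\Omega)$, we find that the conditional mean of $\dist(\bm g_\ell,\Omega)$ is at most $\sqrt{2\log(1/p_\ell)}\le\beta_\ell+2$. Let
\[\xi_\ell=\max\{\dist(\bm g_\ell,\Omega)-\beta_\ell-2,\,0\}\qquad\text{and}\qquad\zeta_\ell=\beta_\ell+2+\xi_\ell.\]
By (G1) again, $\E[e^{\xi_\ell^2/4}\mid\bm g_1,\ldots,\bm g_{\ell-1}]\le2$. Write $\bm g_\ell=\bm y+\bm z$, where $\bm y$ is the lexicographically first nearest point of $\Omega$, so that $\|\bm z\|_2\le\zeta_\ell$. Let $\mathcal A_{\ell+1}$ consist of those $a\in\mathcal A_\ell$ for which $\bm y\in\bm x_{a,\ell}+B_{a,\ell}$ and $\bm z\in\zeta_\ell W_a+\rho\zeta_\ell\B$. Because the family is spread,
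\begin{equation}\label{eq:count}
|\mathcal A_{\ell+1}|\ge p_\ell|\mathcal A_\ell|-K.
\end{equation}
For $a\in\mathcal A_{\ell+1}$, we may choose $\bm x_{a,\ell+1}$ so that
\begin{equation}\label{eq:step}
\bm x_{a,\ell}-\bm g_\ell\in\theta\bm x_{a,\ell+1}+\theta^{-\ell/2}B_a+\zeta_\ell W_a\quad\text{and}\quad\|\bm x_{a,\ell+1}\|_2\le\beta_{\ell+1}:=\theta^{-1}\sqrt{\kappa_\ell}+\theta\zeta_\ell.
\end{equation}

By Markov's inequality, with probability at least $1-2e^{-k}$ we have both $\sum_\ell\xi_\ell^2\le4(m+k)$ and $\|\bm g_0\|_2\le e^k$. Assume that these hold. The recursion in \eqref{eq:step} and the triangle inequality give
\[(1-\theta)\Big(\sum_{\ell=1}^{m+1}\beta_\ell^2\Big)^{\frac12}\le\beta_1+\theta^{-1}\Big(\sum_{\ell=1}^m\kappa_\ell\Big)^{\frac12}+2\sqrt m+\Big(\sum_{\ell=1}^m\xi_\ell^2\Big)^{\frac12}\le C\sqrt k.\]
In particular, $\zeta_\ell\le C\sqrt k$ for all $\ell$, and $|\mathcal A_1|\prod_{\ell\le m}(p_\ell/2)\ge e^{-Ck}|\mathcal A|$, which is at least $K$ if $C_\rho$ is large. It follows from \eqref{eq:count} by induction that $|\mathcal A_{\ell+1}|\ge\frac12p_\ell|\mathcal A_\ell|$ at every stage. Therefore $|\mathcal A_{m+1}|\ge e^{-Ck}|\mathcal A|$.

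For $a\in\mathcal A_{m+1}$, multiply the inclusion in \eqref{eq:step} by $\epsilon_\ell$ and sum over $\ell$. This gives
\[\bm b_a-\bm g\in(\epsilon_{m+1}\bm x_{a,m+1}-\theta^m\bm g_0)+CB_a+C\sqrt k\,W_a.\]
As $\theta^m\le e^{-3k}$, the vector in parentheses has norm at most $Ce^{-k}$. Finally, $e^{-k}\B\subset B_a$, since otherwise $B_a$ would lie in a slab of half-width $e^{-k}$, whose measure is less than $e^{-k}$. The result follows by the symmetry of $B_a$ and $W_a$.
\end{proof}

\section{Growth of Gaussian Matrices under Column Permutations}\label{sec:columns}

Fix $\tau\ge1$ and $\alpha\in(0,\frac1{16}]$, and let
\[t=\lfloor\alpha n\rfloor\qquad\text{and}\qquad s=\lceil\sqrt n\rceil.\]
From now on, $n$ is sufficiently large in terms of all fixed constants. For $H\subset[n]$, let $D_H$ be the diagonal matrix with entries $d_i=\tau$ for $i\in H$ and $d_i=1$ otherwise. Theorem \ref{thm:columns} needs only the case $\tau=1$, $H=[n]$. A single set as a subscript selects rows of a matrix or entries of a vector.

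A \emph{start} is a pair $(X,H)$, where $X\in\R^{n\times t}$ has rank $t$, $|H|\ge t+s$, and partial pivoting on $D_HX$ meets no ties. Let $S$ be the set of its $t$ pivot rows, and let $T=X_S$. We divide $S^c$ into the set $R$ of the $s$ smallest elements of $H\setminus S$, and the set $O$ of all other rows. As in \cite{urschel}, we work with the elimination matrix $E$, whose rows are indexed by $S^c$ and which is given by
\[E\bm x=\bm x_{S^c}-X_{S^c}T^{-1}\bm x_S.\]
The first $t$ steps of elimination turn a later column $D_H\bm x$ into $E\bm x$, with entry $i$ multiplied by $d_i$. To each start we attach the symmetric convex set
\[W=\mathrm{range}(X)+\{\bm x\in\B:\bm x_{S\cup R}=0\}.\]
Because $EX=0$,
\begin{equation}\label{eq:harmless}
E_R\bm x=0\qquad\text{and}\qquad\|E_O\bm x\|_2\le1\qquad\text{for all}\quad\bm x\in W.
\end{equation}
A start is \emph{$C_0$-regular} if there are matrices $V\in\R^{n\times s}$ and $0\prec\Sigma\preceq I_n$ such that
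\begin{itemize}
\item[(R1)] $E_RV=I_s$, $\|V\|_2^2\le C_0/s$, and each row of $E_OV$ has norm at most $\frac1{20}$;
\item[(R2)] $\det\Sigma\ge e^{-15s}$, and each diagonal entry of $E\Sigma E^T$ is at most $50s$.
\end{itemize}

\subsection{A High-Level Outline of the Proof}
The first $t$ columns of $GP$ can be chosen from the left half of $G$ in exponentially many ways. We follow every such choice by the same $r\approx c\sqrt n$ columns from the right half, and reveal these one at a time. A choice survives the $j^{th}$ new column if that column, after elimination, is close to a multiple of
\[\bm f_j=\bm e_j-\tfrac34(\bm e_{j+1}+\bm e_{j+2})\]
on the rows in $R$, and is small on the rows in $O$. If a choice survives all $r$ columns, then its factor $L$ contains a perturbed, banded relative of Wilkinson's example, whose inverse has entries of size $e^{\Omega(r)}$.

For a regular start, each step costs a factor $e^{-O(\sqrt n)}$ in probability. Condition (R1) lets us produce $\bm f_j$ by a shift of squared norm $O(\sqrt n)$, and (R2) lets us quiet the competing rows at a similar price. The total cost $e^{-O(r\sqrt n)}$ is therefore outweighed by the number of choices when $c$ is small. The difficulty is that the choices share columns, and their pivot rows depend on these columns in a complicated way. Proposition \ref{prop:hit} spares us from estimating any correlations between them. It requires only that the sets $W$ be spread, and this holds because no sparse vector is nearly orthogonal to most columns of $G$.

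\subsection{Many Regular Starts Produce Growth}

\begin{proposition}\label{prop:growth}
For all $C_0,\lambda>0$ and $\rho\in(0,1)$, there is $c>0$ such that the following holds for large $n$, with $r=\lfloor c\sqrt n\rfloor$. Let $\mathcal A$ be a fixed finite family of $C_0$-regular starts whose sets $W$ are $(\rho,K)$-spread, where $1\le K\le e^{-\lambda n}|\mathcal A|$, and let $Y\in\R^{n\times r}$ be Gaussian. With probability at least $1-e^{-s/2}$, there is $(X,H)\in\mathcal A$ such that, for every $A\in\mathrm{GL}_n(\R)$ whose leading columns are $D_H[X\;Y]$, the lower triangular factor of $\Pi(A)$ satisfies
\[\|L^{-1}\|_{\max}\ge\tfrac1r\left(\tfrac76\right)^{r-1}.\]
\end{proposition}

We first say precisely what it means to survive. Let $C_1=C_\rho$ be the constant of Proposition \ref{prop:hit}, and set $\epsilon=\frac1{100}$, $\omega=200C_1^2s$, and $k=C_2s$, where $C_2\ge1$ is chosen in Lemma \ref{lm:extend}. Fix a regular start, together with $V$ and $\Sigma$, and identify $R$ with $[s]$. Given $\bm g_1,\ldots,\bm g_j\in\R^n$ with $j\le s-2$, let $\bm y_l=E\bm g_l/s$, and write $\bm y_l(i)$ for its entries. The sequence $\bm g_1,\ldots,\bm g_j$ is \emph{admissible} if the following conditions hold.
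\begin{itemize}
\item[(A1)] For each $l\le j$, we have $\|(\bm y_l)_R\|_2\le3$, and there is a vector $\hat{\bm y}_l=\bm y_l+\sum_{i<l}u_i\bm y_i$, with $\|\bm u\|_2\le\epsilon$, that vanishes on $[l-1]\subset R$ and satisfies $\|(\hat{\bm y}_l)_R-\bm f_l\|_2\le\epsilon$.
\item[(A2)] There are $\bm w_1,\ldots,\bm w_j\in\R^O$ such that $\|E_O(\bm g_l-sV\bm f_l)-\bm w_l\|_2\le C_1\sqrt k$ for each $l\le j$, and
\[\sum_{i\in O}\exp\Big(\frac1\omega\sum_{l\le j}\bm w_l(i)^2\Big)\le2^jn.\]
\end{itemize}
The empty sequence is admissible. The first of the next two lemmas gives a convex target for extending an admissible sequence. The second shows that a long admissible sequence forces growth. Covariance determinants are used in a similar way in \cite{sy} to bound the probability of one step.

\begin{lemma}\label{lm:extend}
Let $C_2$ be sufficiently large in terms of $C_0$ and $C_1$. If $j\le s-2$ and $\bm g_1,\ldots,\bm g_{j-1}$ is admissible, then there are a vector $\bm b$ with $\|\bm b\|_2^2\le k$ and a symmetric convex set $B$ with $\gamma(B)\ge e^{-k}$ such that $\bm g_1,\ldots,\bm g_j$ is admissible whenever
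\[\bm g_j\in\bm b+C_1B+C_1\sqrt k\,W.\]
\end{lemma}

\begin{proof}
Let $\phi_i=\exp(\frac1\omega\sum_{l<j}\bm w_l(i)^2)$ for $i\in O$, and let
\[M=\begin{bmatrix}-(\bm y_1)_R&\cdots&-(\bm y_{j-1})_R&\bm e_j&\cdots&\bm e_s\end{bmatrix}\in\R^{s\times s},\qquad\mathcal D=(\epsilon M\B)\cap\B.\]
We take $\bm b=sV\bm f_j$, so that $\|\bm b\|_2^2\le4C_0s$, and $B=C_1^{-1}(B'\cap B'')$, where
\[B'=\{\bm x:E_R\bm x\in s\mathcal D\}\qquad\text{and}\qquad B''=\Big\{\bm x:\sum_{i\in O}\phi_i\,e^{(E\bm x)_i^2/\omega}\le2\sum_{i\in O}\phi_i\Big\}.\]
Suppose that $\bm g_j\in\bm b+\bm x+C_1\sqrt k\,W$ with $\bm x\in B'\cap B''$. By \eqref{eq:harmless}, condition (A2) holds with $\bm w_j=E_O\bm x$. Also, $(\bm y_j)_R=\bm f_j+M\bm u$ for some $\bm u$ with $\|\bm u\|_2\le\epsilon$ and $\|M\bm u\|_2\le1$. Hence $\|(\bm y_j)_R\|_2\le3$ and
\[\Big(\bm y_j+\sum_{i<j}u_i\bm y_i\Big)_R=\bm f_j+\sum_{i\ge j}u_i\bm e_i,\]
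which is (A1). By (G3), it remains to show that $C_1^{-1}B'$ and $C_1^{-1}B''$ each have measure at least $e^{-Cs}$, where $C$ denotes constants depending only on $C_0$ and $C_1$.

By (R2), each entry $Z$ of $C_1E\Sigma^{1/2}\bm g$ has variance at most $\omega/4$, and so $\E e^{Z^2/\omega}\le\sqrt2$. Markov's inequality gives $\P[C_1\Sigma^{1/2}\bm g\in B'']\ge\frac14$, and \eqref{eq:density} gives $\gamma(C_1^{-1}B'')\ge\frac14e^{-15s/2}$.

Next, let $\Gamma=E_RE_R^T$ be the covariance of $E_R\bm g$. By (R1), $\|\Gamma^{-1}\|_2\le\|V\|_2^2\le C_0/s$. Write $E_R=\Gamma^{1/2}Q^T$ with $Q^TQ=I_s$. Since $\Sigma\preceq I$, eigenvalue interlacing gives $\det(Q^T\Sigma Q)\ge\det\Sigma$. By (R2) and Hadamard's inequality,
\[\det\Gamma\le\det(E_R\Sigma E_R^T)/\det\Sigma\le(50s)^se^{15s}.\]
The density of $E_R\bm g$ is therefore at least $e^{-Cs}s^{-s/2}$ throughout $s\B$. By (A1), we have $|\det M|=\prod_{l<j}|\hat{\bm y}_l(l)|\ge2^{-s}$ and $\|M\|_F^2\le9s$. A uniformly random $\bm u\in\epsilon\B$ thus has $\E\|M\bm u\|_2^2\le9\epsilon^2<\frac12$, and so
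\[\vol(\mathcal D)\ge\tfrac12|\det M|\,\vol(\epsilon\B)\ge e^{-Cs}s^{-s/2}.\]
Altogether, $\gamma(C_1^{-1}B')\ge e^{-Cs}s^{-s/2}(s/C_1)^s\vol(\mathcal D)\ge e^{-Cs}$.
\end{proof}

\begin{lemma}\label{lm:block}
Let $r=\lfloor c\sqrt n\rfloor$, where $c>0$ is sufficiently small in terms of $C_1$ and $C_2$. If $\bm g_1,\ldots,\bm g_r$ is admissible and $A\in\mathrm{GL}_n(\R)$ has leading columns $D_H[X\;\bm g_1\cdots\bm g_r]$, then the lower triangular factor of $\Pi(A)$ satisfies $\|L^{-1}\|_{\max}\ge\frac1r(\frac76)^{r-1}$.
\end{lemma}

\begin{proof}
The matrix $[\bm f_1\cdots\bm f_r]$ has norm at most $\frac52$. By (R1) and (A2), each $i\in O$ satisfies
\[\Big(\sum_{l\le r}\bm y_l(i)^2\Big)^{\frac12}\le\frac18+\frac{\sqrt{\omega(r+\log n)}+C_1\sqrt{kr}}s\le\frac14\]
for $c$ small and $n$ large. Hence $|\hat{\bm y}_l(i)|\le\frac12$ for all $i\in O$ and $l\le r$.

Suppose that the pivots at steps $t+1,\ldots,t+l-1$ lie in rows $1,\ldots,l-1$ of $R$. At step $t+l$, the remaining entries of the current column are then $sd_i\hat{\bm y}_l(i)$. We have $0.99\le\hat{\bm y}_l(l)\le1.01$, every other entry of $\hat{\bm y}_l$ has magnitude at most $0.76$, and the rows in $R$ carry the largest scale factor $\tau$. So the next pivot lies in row $l$ of $R$. By induction, the diagonal block of $L$ in positions $t+1,\ldots,t+r$ has entries $\hat{\bm y}_l(i)/\hat{\bm y}_l(l)$.

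The inverse of this block is a block of $L^{-1}$. Let $(v_1,\ldots,v_r)$ be its last row, set $v_i=0$ for $i>r$, and let $m_l=\sum_{i\ge l}v_i$. We claim that $v_i\ge0$ and $m_i\ge\frac76m_{i+1}$ for all $i$. This holds for $i\ge r$, as $v_r=1$. If it holds for all $i>l$, where $l<r$, then
\[v_{l+1}+v_{l+2}=m_{l+1}-m_{l+3}\ge\tfrac{13}{49}m_{l+1}\ge\tfrac14m_{l+1},\]
and (A1) gives
\[v_l=-\frac1{\hat{\bm y}_l(l)}\sum_{i>l}v_i\hat{\bm y}_l(i)\ge\frac{\frac34(v_{l+1}+v_{l+2})-\epsilon\,m_{l+1}}{1.01}\ge\frac{m_{l+1}}6.\]
This proves the claim. In particular, $v_1+\cdots+v_r\ge(\frac76)^{r-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
Choose $c$ so small that Lemma \ref{lm:block} applies and $C_1kr\le\lambda n$. Let $\bm g_1,\ldots,\bm g_r$ be the columns of $Y$, and let $\mathcal A_j$ be the set of starts in $\mathcal A$ for which $\bm g_1,\ldots,\bm g_j$ is admissible. Condition on $\bm g_1,\ldots,\bm g_{j-1}$, where $j\le r$, and suppose that $|\mathcal A_{j-1}|\ge e^{-C_1k(j-1)}|\mathcal A|$. Then $|\mathcal A_{j-1}|\ge Ke^{C_1k}$, and we may apply Proposition \ref{prop:hit} to $\bm g_j$, with the targets from Lemma \ref{lm:extend}. It gives $|\mathcal A_j|\ge e^{-C_1k}|\mathcal A_{j-1}|$, except with conditional probability $2e^{-k}$. Thus $\mathcal A_r$ is non-empty with probability at least $1-2re^{-k}\ge1-e^{-s/2}$, and Lemma \ref{lm:block} completes the proof.
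\end{proof}

\subsection{Most Starts Are Regular}

\begin{proposition}\label{prop:regular}
There is a constant $C_0$, depending only on $\alpha$, such that the following holds for large $n$. If $X\in\R^{n\times t}$ is Gaussian and $H$ is fixed, with $|H|\ge5t\log(en/t)$, then $(X,H)$ is $C_0$-regular with probability at least $1-e^{-s/2}$.
\end{proposition}

In this subsection, $X$ and $H$ are as in the proposition, and $\bm x_i^T$ is row $i$ of $X$. We need one lemma about the rows outside $S$ and one about $T$. The first uses the polytopes of Sankar \cite{sankar} and of Huang and Tikhomirov \cite{ht}. For a set $S'$ of $t$ rows, let $U'$ be the upper triangular factor of $\Pi((D_HX)_{S'})$, and let
\[\mathcal K_{S'}=\{\bm x\in\R^t:\|\bm x^T(U')^{-1}\|_\infty\le1\}.\]
This symmetric convex set depends only on $X_{S'}$. It consists of the rows whose multipliers against these pivots are all at most one in magnitude. Therefore, up to an event of probability zero,
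\begin{equation}\label{eq:polytope}
S=S'\qquad\text{if and only if}\qquad d_i\bm x_i\in\mathcal K_{S'}\quad\text{for all}\quad i\notin S'.
\end{equation}

\begin{lemma}\label{lm:polytope}
Let $u=2t\log(en/t)/(|H|-t)$, so that $u\le\frac12$. With probability at least $1-e^{-t}$, we have $\gamma(\tau^{-1}\mathcal K_S)\ge1-u$. Conditional on any $(S,T)$ for which this holds, the rows $\bm x_i$, $i\notin S$, are independent, and each has density at most $2$ with respect to $\gamma$.
\end{lemma}

\begin{proof}
At least $|H|-t$ rows of $H$ lie outside any given $S'$. By \eqref{eq:polytope}, the first assertion fails with probability at most $\binom nt(1-u)^{|H|-t}\le e^{-t\log(en/t)}$. By \eqref{eq:polytope} again, conditional on $(S,T)$, the remaining rows are independent, and $\bm x_i$ has law $\gamma$ conditioned on $d_i^{-1}\mathcal K_S\supset\tau^{-1}\mathcal K_S$.
\end{proof}

For a matrix $M$ with independent rows, let
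\[\Psi(M)=\log\det\big(I+(MM^T)^{-1}\big)=\sum_i\log\big(1+\sigma_i(M)^{-2}\big).\]
Since $x/(1+x)\le\log(1+x)$, we have
\begin{equation}\label{eq:trace}
\tr(I+M^TM)^{-1}\le\dim\mathrm{null}(M)+\Psi(M).
\end{equation}
If $M'$ is obtained by appending a row $\bm x^T$ to $M$, then the formula $e^{\Psi(M)}=\det(I+M^TM)/\det(MM^T)$ gives
\begin{equation}\label{eq:append}
e^{\Psi(M')-\Psi(M)}=\frac{1+\bm x^T(I+M^TM)^{-1}\bm x}{\dist(\bm x,\mathrm{range}(M^T))^2}.
\end{equation}
We bound $\Psi(T)$ by taking union bounds over successively shorter runs of pivots, an idea from \cite{ht}. The device of deleting a run of rows to restore independence is taken from \cite[Lemma 5.4]{urschel}.

\begin{lemma}\label{lm:psi}
With probability at least $1-e^{-s}$, we have $\Psi(T)\le15s$.
\end{lemma}

\begin{proof}
Let $p=\lceil\log n\rceil$. We add the pivot rows in three groups, of sizes $t-2s$, $2s-2p$, and $2p$.

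First, let $M\in\R^{(t-2s)\times t}$ be Gaussian. The quantity $e^{\Psi(M)}$ is the sum of all principal minors of $(MM^T)^{-1}$. By Jacobi's identity and Gram--Schmidt, a principal minor of order $j$ is distributed as the reciprocal of a product of independent variables $\chi^2_{2s+1},\ldots,\chi^2_{2s+j}$. By Lemma \ref{lm:moments}, its $L^s$ norm is at most $1/j!$. Hence
\[\big\|e^{\Psi(M)}\big\|_{L^s}\le\sum_{j\ge0}\frac{t^j}{(j!)^2}\le e^{2\sqrt t}\le e^{2s},\]
and $\P[\Psi(M)>4s]\le e^{-2n}$. Except with probability $2^ne^{-2n}$, every set of $t-2s$ rows of $X$ has $\Psi\le4s$. In particular, this is true of the first group.

Second, fix a set $\Delta$ of $2s-2p$ rows. Let $M_\Delta$ consist of the rows of $X$ chosen as the first $t-2s$ pivots when the rows in $\Delta$ are deleted. This matrix is independent of $X_\Delta$. Condition on it, suppose that $\Psi(M_\Delta)\le4s$, and append the rows of $X_\Delta$ one at a time. By \eqref{eq:trace}, the current matrix $M$ satisfies $\tr(I+M^TM)^{-1}\le6s$ at the outset, and appending rows only decreases this trace. Suppose that $\mathrm{null}(M)$ has dimension $\nu\in\{2p+1,\ldots,2s\}$. Splitting the new row along $\mathrm{null}(M)$ and its orthogonal complement shows that \eqref{eq:append} has the form $1+(1+Z)/\chi_\nu^2$. Here $Z$ is a Gaussian quadratic form, independent of $\chi^2_\nu$, with eigenvalues in $[0,1]$ and trace at most $6s$. By Lemma \ref{lm:moments}, the conditional $L^p$ norm of \eqref{eq:append} is at most $1+7s/(\nu-2p)$. The product of all these factors therefore has $L^p$ norm at most
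\[\prod_{i=1}^{2s}\Big(1+\frac{7s}i\Big)=\binom{9s}{2s}\le e^{7s}.\]
So $\Psi$ increases by more than $10s$ with probability at most $e^{-3sp}\le n^{-3s}$. There are at most $n^{2s}$ sets $\Delta$. When $\Delta$ is the actual second group, $M_\Delta$ is the actual first group. Except with further probability $n^{-s}$, the first two groups together have $\Psi\le14s$.

Third, by (G1), the singular values of $X$ lie in $[\frac12\sqrt n,2\sqrt n]$, except with probability $2e^{-n/32}$. Assume so, and consider the $j^{th}$ pivot row $\bm x^T$. Let $\bm w\in\R^t$ be a unit vector, supported on $[j]$, that is orthogonal to the earlier pivot rows. On the remaining rows, $D_HX\bm w$ is a multiple of the current column at step $j$. The pivoting rule gives
\[\tau|\bm x^T\bm w|\ge\|D_HX\bm w\|_\infty\ge\|X\bm w\|_2/\sqrt n\ge\tfrac12.\]
Thus $\bm x$ is at distance at least $1/(2\tau)$ from the span of the earlier pivot rows, and \eqref{eq:append} is at most $4\tau^2(1+4n)$. The last group adds at most $2p\log(4\tau^2(1+4n))\le s$ to $\Psi$.
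\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Let $d=C_3s$, where $C_3\ge63^2$ is a sufficiently large absolute integer constant. By (G2) and a union bound over the at most $2^n$ possible sets $S$,
\[\sigma_{t-d+1}(T)\le Cd/\sqrt t\le\sqrt{C_0}\]
with probability at least $1-e^{-n}$, for some $C_0$ depending only on $\alpha$. Condition on any $(S,T)$ for which this bound and those of Lemmas \ref{lm:polytope} and \ref{lm:psi} hold. The sets $R$ and $O$ are now fixed.

Let $\Sigma$ be block diagonal, equal to $(I+(TT^T)^{-1})^{-1}$ on $S$ and to the identity on $S^c$. Then
\[\det\Sigma=e^{-\Psi(T)}\ge e^{-15s}\qquad\text{and}\qquad(E\Sigma E^T)_{ii}=1+\bm x_i^T(I+T^TT)^{-1}\bm x_i.\]
If $\bm x_i$ were Gaussian, this quadratic form would have $L^s$ norm at most $17s$, by \eqref{eq:trace} and Lemma \ref{lm:moments}. It would then exceed $49s$ with probability at most $e^{-s}$. By Lemma \ref{lm:polytope}, (R2) fails with probability at most $2ne^{-s}$.

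Let the columns of $F\in\R^{t\times d}$ be orthonormal right singular vectors for the $d$ smallest singular values of $T$, and let $Z=X_RF\in\R^{s\times d}$, with pseudoinverse $Z^\dagger$. Define $V$ by $V_S=-TFZ^\dagger$ and $V_{S^c}=0$, so that
\[EV=X_{S^c}FZ^\dagger.\]
Fix $i\in O$, and suppose for the moment that the rows in $R\cup\{i\}$ are Gaussian. By (G1), except with probability $2e^{-2s}$, we have $\sigma_s(Z)\ge\sqrt d-3\sqrt s\ge60\sqrt s$, and the projection of $F^T\bm x_i$ onto the row space of $Z$ has norm at most $3\sqrt s$. In that case,
\[E_RV=I_s,\qquad\|V\|_2^2\le C_0/s,\qquad\text{and}\qquad\|\bm x_i^TFZ^\dagger\|_2\le\tfrac1{20}.\]
By Lemma \ref{lm:polytope}, the true law of these $s+1$ rows increases the failure probability by a factor of at most $2^{s+1}$. So (R1) fails with probability at most $n2^{s+2}e^{-2s}$. For large $n$, the failure probabilities sum to at most $e^{-s/2}$.
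\end{proof}

\subsection{A Proof of Theorem \ref{thm:columns}}
What remains is to find a spread family. Let $\delta=\sqrt\alpha/100$ and $\rho=\sqrt{1-\delta^2}$, and call a start \emph{exceptional} for a unit vector $\bm z$ if $\dist(\bm z,W)>\rho$. The set $W$ contains the orthogonal projections of $\bm z$ onto $\mathrm{range}(X)$ and onto the coordinates in $O$. For an exceptional start, both projections must have norm less than $\delta$. If, in addition, $\|X\|_2\le3\sqrt n$, then
\begin{equation}\label{eq:exceptional}
\|\bm z_O\|_2<\delta\qquad\text{and}\qquad\|X^T\bm z'\|_2\le3\sqrt n\,(\delta+\|\bm z-\bm z'\|_2)\quad\text{for all}\quad\bm z'\in\R^n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:columns}]
The upper bound is Theorem \ref{thm:upper} with $\tau=1$. For the lower bound, take $\tau=1$, $H=[n]$, and $N=\lfloor n/2\rfloor$. Fix $\alpha$ so small that Proposition \ref{prop:regular} applies, and that Lemma \ref{lm:sparse} applies to the first $N$ columns of $G$ with $q=2t$. Each $J\subset[N]$ of size $t$ almost surely gives a start, with $X=G_{[n],J}$. Let $\mathcal A$ be the family of those that are $C_0$-regular. By Proposition \ref{prop:regular} and Markov's inequality, $|\mathcal A|\ge\frac12\binom Nt$ with probability at least $1-2e^{-s/2}$. Condition on the first $N$ columns, and assume this bound, the conclusion of Lemma \ref{lm:sparse}, and the bound $\|G_{[n],[N]}\|_2\le3\sqrt n$ from (G1).

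Let $\bm z$ be a unit vector for which some start in $\mathcal A$ is exceptional. Let $\bm z'$ agree with $\bm z$ on the set $S\cup R$ of that start and vanish elsewhere. Then $\bm z'$ has at most $2t$ non-zero entries, $\|\bm z-\bm z'\|_2<\delta$, and $\|\bm z'\|_2\ge0.9$. The set $J_0$ of $j\in[N]$ with $|(\bm z')^TG\bm e_j|\ge0.9/4$ therefore has at least $N/2$ elements. If $|J\cap J_0|\ge t/4$, then
\[\|G_{[n],J}^T\bm z'\|_2\ge0.11\sqrt t>6\delta\sqrt n,\]
and $J$ is not exceptional, by \eqref{eq:exceptional}. By (G5), at most $K=e^{-t/8}\binom Nt$ sets $J$ have $|J\cap J_0|<t/4$. So the family is $(\rho,K)$-spread, and $1\le K\le e^{-\alpha n/9}|\mathcal A|$.

Apply Proposition \ref{prop:growth}, with $Y$ equal to columns $N+1,\ldots,N+r$ of $G$. With probability at least $1-e^{-s/2}$, we obtain a set $J$ such that placing the columns in $J$ first, followed by $Y$, gives $\|L^{-1}\|_{\max}\ge\frac1r(\frac76)^{r-1}$. Separately, by (G1) and (G2), we have $\kappa(GP)=\kappa(G)\le3\sqrt n(\frac76)^{r/2}$, except with unconditional probability $e^{-\Omega(\sqrt n)}$. A union bound and \eqref{eq:Linv} complete the proof.
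\end{proof}

\section{Growth of Gaussian Matrices under Row Scalings}\label{sec:rows}

Now fix $\tau>1$. In this section, every start has the same matrix $X=G_{[n],[t]}$, and only the set $H$ of scaled rows varies. The sets $W$ must therefore be spread through their pivot rows. We show that nearly all the pivots come from $H$, even when $H$ is a small fraction of the rows and $\tau$ is close to one.

\subsection{Adapting the Argument to a Fixed Column Order}
Choose $\eta>0$ such that $(1-3\eta)(\tau+1)/2\ge1+2\eta$, and let
\[h=\lfloor\alpha^{2\eta}n\rfloor\qquad\text{and}\qquad q=\lfloor\alpha^{1+\eta}n\rfloor.\]
If $\alpha$ is sufficiently small in terms of $\tau$, then, for large $n$, we have $5t\log(en/t)\le h\le n/2$ and
\begin{equation}\label{eq:parameters}
\frac{2t\log(en/t)}{h-t}\le\alpha^{1-3\eta},\qquad q\log\frac{en}q\le c_0t,\qquad\frac{2th}n\le\frac q4,\qquad(1-2^\tau\alpha^{1+2\eta})^n\ge2^{-q/8}.
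\end{equation}
Fix such an $\alpha$, small enough that also $2^\tau\alpha<1$.

\begin{lemma}\label{lm:inside}
If $H$ is fixed and $|H|=h$, then $\P[|S\setminus H|>q/4]\le e^{-t}+2^{-q/8}$.
\end{lemma}

\begin{proof}
Enlarge $D_HX$ by giving each of its $n-h$ unscaled rows an independent Gaussian twin, also unscaled. By \eqref{eq:polytope}, a set $S'\subset[n]$ is the pivot set of the enlarged matrix with probability $\E[\bm1_{\{S=S'\}}\gamma(\mathcal K_S)^{n-h}]$. By symmetry, each of the $2^{|S'\setminus H|}$ sets obtained from $S'$ by exchanging some unscaled rows for their twins has this same probability. All these sets are distinct as $S'$ varies, and so
\[\E\big[2^{|S\setminus H|}\gamma(\mathcal K_S)^{n-h}\big]\le1.\]
By Lemma \ref{lm:polytope}, (G4), and \eqref{eq:parameters}, except with probability $e^{-t}$,
\[1-\gamma(\mathcal K_S)\le(2\alpha^{1-3\eta})^{(\tau+1)/2}\le2^\tau\alpha^{1+2\eta},\]
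and hence $\gamma(\mathcal K_S)^{n-h}\ge2^{-q/8}$. The result follows from Markov's inequality.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:rows} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:rows}]
If $\Pi(DG)=PDG=LU$ and $\tilde D=PDP^T$, then
\begin{equation}\label{eq:unscale}
PG=(\tilde D^{-1}L\tilde D)(\tilde D^{-1}U).
\end{equation}
This is an LU factorization with multipliers of magnitude at most $\tau$, and the growth factors of $PG$ and $PDG$ are within a factor $\tau$ of each other. The upper bound therefore follows from Theorem \ref{thm:upper}.

For the lower bound, let $\mathcal A$ consist of the starts $(X,H)$ with $|H|=h$ that are $C_0$-regular and have $|S\setminus H|\le q/4$. By Proposition \ref{prop:regular}, Lemma \ref{lm:inside}, and Markov's inequality, $|\mathcal A|\ge\frac12\binom nh$ with probability at least $1-3e^{-s/2}$. Condition on $X$, and assume this bound, the conclusion of Lemma \ref{lm:sparse} for $X$ and $q$, and the bound $\|X\|_2\le3\sqrt n$.

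Let $\bm z$ be a unit vector, and suppose that some start in $\mathcal A$ is exceptional for $\bm z$. Let $Z_0$ be its set $S\cup R$, so that $|Z_0|\le2t$. Now take any exceptional start $(X,H)\in\mathcal A$, with its own sets $S$ and $R$. Let $\bm z'$ agree with $\bm z$ on $Z_0\cap(S\cup R)$ and vanish elsewhere. By \eqref{eq:exceptional}, we have $\|\bm z-\bm z'\|_2<2\delta$ and $\|X^T\bm z'\|_2\le9\delta\sqrt n$. If $\bm z'$ had at most $q$ non-zero entries, then Lemma \ref{lm:sparse} would give
\[\|X^T\bm z'\|_2\ge\tfrac{0.9}4\sqrt{t/2}>9\delta\sqrt n.\]
Hence $|Z_0\cap(S\cup R)|>q$. Because $R\subset H$ and $|S\setminus H|\le q/4$, it follows that $|Z_0\cap H|\ge3q/4$.

For a uniformly random set $H$ of size $h$, the mean of $|Z_0\cap H|$ is at most $2th/n\le q/4$. By (G5), there are at most $K=e^{-q^2/(2n)}\binom nh$ exceptional starts. So the family is $(\rho,K)$-spread, and $1\le K\le e^{-\lambda n}|\mathcal A|$ for some $\lambda>0$ depending only on $\tau$. Apply Proposition \ref{prop:growth}, with $Y$ equal to columns $t+1,\ldots,t+r$ of $G$. In total, with probability $1-e^{-\Omega(\sqrt n)}$, there is a set $H$ for which the lower triangular factor of $\Pi(D_HG)$ satisfies
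\begin{equation}\label{eq:final}
\|L^{-1}\|_{\max}\ge\tfrac1r\left(\tfrac76\right)^{r-1},\qquad r=\lfloor c\sqrt n\rfloor,
\end{equation}
where $c>0$ depends only on $\tau$. As $\kappa(D_HG)\le\tau\kappa(G)$, we conclude as in the proof of Theorem \ref{thm:columns}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (i) follows from \eqref{eq:unscale} and Theorems \ref{thm:upper} and \ref{thm:rows}. For part (ii), the orthogonal factors in the QR factorizations of $G$ and $QA$, normalized to have positive diagonal in the triangular factor, are both Haar distributed. We may therefore couple the two matrices so that $QA=GM$, with $M$ upper triangular. Right multiplication by a non-singular upper triangular matrix changes neither the pivot rows nor $L$. Hence \eqref{eq:final} holds for $\Pi(D_HQA)$ as well. Since $\kappa(D_HQA)\le\tau\kappa(A)$, the result follows from \eqref{eq:Linv}.
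\end{proof}

\end{document}
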